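# Sharp depth rates for adversarially trained deep unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Zhu, Cheng and Liang proposed to train an unfolded proximal gradient network jointly with a convex penalty, using an adversarial loss that weights all $K$ layers equally. We determine the worst-case accuracy of the equilibria of this training, and how far other layer weights can improve it. We assume exact measurements, exact proximal modules, and a population loss optimized over all convex 1-Lipschitz penalties. The data manifold is compact and may be nonconvex, and the forward operator satisfies a lower restricted isometry bound on it. In the worst case over problems and equilibria, the root-mean-square error is of exact order $K^{-1/4}$ for equal weights, $K^{-1/3}$ when only the last layer is weighted, and $\sqrt{\log K/K}$ for suitable geometric weights. No choice of weights improves on the last order. For equal weights, a four-point distribution in the plane, depending on $K$, forces the order $K^{-1/4}$ at every equilibrium.

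## 1 Introduction

In MRI and CT, an image has to be recovered from too few measurements. Unfolding methods do this by running $K$ steps of an iterative algorithm whose modules are learned. Every layer costs memory and time, so it matters how quickly the error of the trained network decreases with $K$.

Adversarial training allows a prior to be learned from unpaired data. Lunz et al. [2] showed that the distance to the data manifold is an optimal critic when projection onto the manifold maps the reconstructions to the true distribution. Convex critics were introduced for this purpose in [3], and [4] used the same assumption to learn projections onto convex manifolds. The distance to a nonconvex closed set is not convex, which has motivated weakly convex critics [6]. In [5], a critic is trained jointly against the final output of an unrolled network, with well-posedness and stability guarantees.

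Cui et al. [1] couple the two networks more tightly. Each module imitates the proximal map of one convex penalty, and that penalty is trained as a critic against the iterates of all layers. Their convergence theorem for an optimal critic, Theorem 3.11(a), assumes a convex manifold, the projection property, and uniqueness of the solution on the manifold. It gives no rate. They suggest that involving every layer speeds up convergence, and they propose restricted isometry conditions as future work.

Bounds in terms of depth are known for well-chosen parameters [7], for modules assumed to approximate a projection [8], and for supervised learning [9]. We know of none for the equilibria of adversarial training. This paper gives matching upper and lower bounds for them, in the idealized noise-free model of Sections 2 and 3.1.

- For arbitrary layer weights $w$ we define an explicit number $\Lambda(w)$ and construct an equilibrium whose mean squared error is at least $c\Lambda(w)$.
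- For nondecreasing weights with log-concave partial sums, every equilibrium has mean squared error at most $C\Lambda(w)$. This uses a lower restricted isometry bound, but neither convexity of the manifold nor the projection property.
- The equal weights of [1] give root-mean-square error of order $K^{-1/4}$, and selecting a favourable equilibrium does not help. The best worst-case order over all weights is exactly $\sqrt{\log K/K}$.

The proofs use some classical tools. The proximal gradient method is viewed as a proximal point method in a modified metric [12], and we use estimates of the type proved by Güler [11]. One test function is a sup-convolution in the sense of [13]. The link between convex critics and martingales comes from [14, 15]. Geometrically increasing loss weights have been used empirically in recurrent networks [17].

Section 2 fixes the setting and Section 3 states the results. Section 4 compares particular weights, and Section 5 concludes. The proofs are in the Appendix.

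## 2 Background

### 2.1 Inverse Problems on a Data Manifold

Let $A:X\to Y$ be a linear operator between real Hilbert spaces with $\|A\|\le1$. The image $x$ has distribution $\mathbb P_x$, and the measurement is $y=Ax$.

Throughout, $\kappa\ge3$ and the step size $\eta\in(0,1/2]$ are fixed. The positive constants $c$, $C$ and $K_0$ depend only on $\kappa$ and $\eta$, and may change from line to line.

**Assumption 2.1.** The support $\mathcal M$ of $\mathbb P_x$ is a compact subset of the closed unit ball, and
$$\|x-x'\|\le\kappa\|A(x-x')\|\qquad\text{for all }x,x'\in\mathcal M .$$

This is the lower restricted isometry property, the standard condition for stable recovery on a model set [10]. It is a quantitative form of the uniqueness assumption in [1]. The operator need not be injective on the convex hull of $\mathcal M$.

### 2.2 Unfolding with a Convex Penalty

Let $\mathcal F$ be the class of convex, nonnegative, 1-Lipschitz functions on $X$. For $f\in\mathcal F$ the unfolded network computes
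$$x_0=A^\dagger y,\qquad x_k=\operatorname{prox}_f\big(x_{k-1}-\eta A^*(Ax_{k-1}-y)\big),\quad k=1,\dots,K, \tag{2.1}$$
where $\operatorname{prox}_f(\xi)$ minimizes $\frac12\|\cdot-\xi\|^2+f$. The initial value is the orthogonal projection of $x$ onto $(\ker A)^\perp$. Thus $Ax_0=y$ and $\|x_0-x\|\le1$.

## 3 Accuracy of the Trained Network

### 3.1 Training Procedure

Let $w_1,\dots,w_K\ge0$ sum to one. The payoff of a critic $h$ against the iterates generated by $f$ is
$$J(h;f)=\sum_{k=1}^K w_k\,\mathbb E\,h(x_k)-\mathbb E\,h(x).$$

**Definition 3.1.** A penalty $f\in\mathcal F$ is an *equilibrium* if $J(h;f)\le J(f;f)$ for all $h\in\mathcal F$.

For $w_k=1/K$, this describes a fixed point of Algorithm 1 in [1] in which each module is the exact proximal map and the critic is optimal. The supervised term added in the implementation of [1] is not included.

**Proposition 3.2.** *Under Assumption 2.1, an equilibrium exists for every $K$ and $w$.*

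We study the worst-case error
$$\mathcal E(w)=\sup\big(\mathbb E\|x_K-x\|^2\big)^{1/2}.$$
The supremum runs over all problems satisfying Assumption 2.1 and all their equilibria. In particular, the worst problem may depend on $K$ and $w$.

### 3.2 Convergence Rates

For real $s$, write $W(s)=\sum_{k\le s}w_k$.

**Definition 3.3.** For $\lambda>0$, let $\tau(\lambda)$ be the largest maximizer of $W(k)e^{-\lambda k}$ over $k\in\{1,\dots,K\}$. Call $\lambda$ *admissible* if
$$W(\tau(\lambda))\ge\lambda\,\big(1+\lambda\tau(\lambda)\big)^2 .$$
Let $\Lambda(w)$ be the supremum of the admissible numbers.

**Lemma 3.4.** *If $\lambda$ is admissible, so is every positive $\lambda'\le\lambda/2$. For $K\ge K_0$ and all weights,*
$$\frac{\log K}{2K}\le\Lambda(w)\le1 .$$

The main result is a lower bound that holds for all weights.

**Theorem 3.5.** *Let $K\ge K_0$ and let $w$ be arbitrary. There are a coordinate projection $A$ in dimension at most $\log_2K+2$, a finitely supported $\mathbb P_x$ satisfying Assumption 2.1, and an equilibrium such that*
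$$\mathbb E\|x_K-x\|^2\ge c\,\Lambda(w).$$

The idea is that the critic compares only distributions. An unfinished iterate of one image can therefore stand in for another image, which the network never reconstructs. Suppose iterates cover a bounded distance at constant speed in $\tau+1/\lambda$ layers. At layer $\tau$ they are a distance $d\lesssim(1+\lambda\tau)^{-1}$ from their destination. They can then conceal a squared error of about $W(\tau)d^2$, and admissibility says that this can be as large as $\lambda$.

Call $w$ *regular* if $w_k$ is nondecreasing and $W(k+1)/W(k)$ is nonincreasing over those $k<K$ with $W(k)>0$.

**Theorem 3.6.** *Let $K\ge K_0$ and let $w$ be regular. Under Assumption 2.1, every equilibrium satisfies*
$$\mathbb E\|x_K-x\|^2\le C\,\Lambda(w).$$
*Hence $\mathcal E(w)^2\asymp\Lambda(w)$ for regular weights.*

Equilibria need not be unique, and Theorem 3.5 exhibits only one. For the loss of [1], the lower bound can be made to hold for all of them.

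**Theorem 3.7.** *Let $K\ge K_0$, $w_k=1/K$, $X=\mathbb R^2$ and $A(u,v)=u$. There is a four-point distribution satisfying Assumption 2.1 for which every equilibrium has*
$$\big(\mathbb E\|x_K-x\|^2\big)^{1/2}\ge cK^{-1/4}.$$

The next result shows that these lower bounds come from the training and not from the architecture.

**Proposition 3.8.** *Under Assumption 2.1 and for $K\ge K_0$, there is $f\in\mathcal F$ such that $\|x_K-x\|\le C\log K/K$ for all $x\in\mathcal M$.*

## 4 Comparison of Layer Weights

**Corollary 4.1.** *As $K\to\infty$, the worst-case error has the following exact orders. In the fourth row the constants also depend on $p$.*

| Weights in the critic's loss | Order of $\mathcal E(w)$ |
|---|---|
| Equal on all layers, as in [1] | $K^{-1/4}$ |
| Last layer only | $K^{-1/3}$ |
| Equal on the last $\lceil K/2\rceil$ layers | $K^{-3/8}$ |
| $W(k)=(k/K)^p$, with $p\ge1$ fixed | $K^{-p/(2p+2)}$ |
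| $w_k$ proportional to $K^{k/K}$ | $\sqrt{\log K/K}$ |

*Moreover, $\inf_w\mathcal E(w)\asymp\sqrt{\log K/K}$, where the infimum is over all weights.*

To guarantee error $\varepsilon$ at every equilibrium, equal weights thus require a depth of order $\varepsilon^{-4}$. The best weights require order $\varepsilon^{-2}\log(1/\varepsilon)$.

These results do not conflict with [1, Theorem 3.11(a)], which concerns convex manifolds. Nor do they conflict with the experiments there, whose last-layer baseline is supervised.

## 5 Conclusion

In the idealized noise-free model, adversarial unfolding with one convex penalty recovers nonconvex data under a lower restricted isometry bound. Its worst-case rate depends on the layers shown to the critic. Reweighting improves the rate from $K^{-1/4}$ to $\sqrt{\log K/K}$, and no further.

We have not treated noise, finite samples, inexact modules, or convergence of the alternating updates to an equilibrium. We also leave open the exact rate for irregular weights, and the rate of the best equilibrium for unequal weights.

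## Appendix

### Preliminary estimates

**Localization.** Let $h$ be convex on $X$ and 1-Lipschitz on a bounded open convex set $U$. For a large constant $b$, the function
$$\max\Big\{0,\ b+\inf_{u\in U}\big(h(u)+\|\cdot-u\|\big)\Big\}$$
belongs to $\mathcal F$ and equals $h+b$ on $U$. Subgradients are local, and $J$ ignores additive constants. We may therefore treat $h$ as a member of $\mathcal F$ whenever the data and the relevant iterates lie in $U$.

Put $\langle z,z'\rangle_\eta=\langle z,z'\rangle-\eta\langle Az,Az'\rangle$, so that $\frac12\|z\|^2\le\|z\|_\eta^2\le\|z\|^2$. Along a trajectory of (2.1), write
$$F(z)=f(z)+\tfrac\eta2\|Az-y\|^2,\qquad \Delta_k=x_{k-1}-x_k,\qquad \Gamma_k=F(x_k)-F(x).$$

**Lemma A.1.** *For $0\le j<k\le K$ and $z\in X$,*
$$F(x_k)-F(z)\le\langle\Delta_k,x_k-z\rangle_\eta=\tfrac12\big(\|x_{k-1}-z\|_\eta^2-\|x_k-z\|_\eta^2-\|\Delta_k\|_\eta^2\big), \tag{A.1}$$
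$$\|x_j-x_k\|_\eta^2\le(k-j)\big(F(x_j)-F(x_k)\big), \tag{A.2}$$
$$(k-j)\|\Delta_k\|_\eta\le\|x_j-x_k\|_\eta . \tag{A.3}$$
*If $w$ is nondecreasing, then also*
$$\|x_K-z\|_\eta^2\le20\sum_kw_k\|x_k-z\|_\eta^2 . \tag{A.4}$$

*Proof.* The optimality condition in (2.1) reads $(I-\eta A^*A)\Delta_k\in\partial F(x_k)$, which gives (A.1). Taking $z=x_{k-1}$ gives $F(x_{k-1})-F(x_k)\ge\|\Delta_k\|_\eta^2$. Then (A.2) follows by Cauchy–Schwarz.

Monotonicity of $\partial F$ gives $\langle\Delta_k-\Delta_{k+1},\Delta_{k+1}\rangle_\eta\ge0$, so $\|\Delta_k\|_\eta$ is nonincreasing. Hence $F(x_l)-F(x_k)\ge(k-l)\|\Delta_k\|_\eta^2$ for $l\le k$. Sum (A.1) over the indices $j+1,\dots,k$ with $z=x_k$. With $n=k-j$ this yields
$$\tfrac{n(n-1)}2\|\Delta_k\|_\eta^2\le\tfrac12\|x_j-x_k\|_\eta^2-\tfrac n2\|\Delta_k\|_\eta^2,$$
which is (A.3).

By (A.3) and the monotonicity of the step lengths, $\|x_K-x_{K-i}\|_\eta\le\|x_{K-i}-x_{K-2i}\|_\eta$ for $0\le2i\le K$. Therefore
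$$\|x_K-z\|_\eta^2\le5\big(\|x_{K-i}-z\|_\eta^2+\|x_{K-2i}-z\|_\eta^2\big).$$
Averaging over $0\le i<n/2$ proves (A.4) for equal weights on the last $n$ layers. Every nondecreasing $w$ is a convex combination of such weights. ∎

We also need the convex function
$$\phi(z)=\max_{x'\in\mathcal M}\Big\{\|z-x'\|^2+\kappa^2\big(2\langle Az,Ax'\rangle-\|Ax'\|^2\big)\Big\}.$$
It is $C$-Lipschitz on the open ball $B_7$ of radius $7$ about the origin. Assumption 2.1 gives $\phi(x)=\kappa^2\|Ax\|^2$ for $x\in\mathcal M$. Choosing $x'=x$ in the maximum then gives
$$\phi(z)-\phi(x)\ge\|z-x\|^2+2\kappa^2\langle A(z-x),Ax\rangle\qquad(x\in\mathcal M,\ z\in X). \tag{A.5}$$

### The proof of Proposition 3.2

The closed convex hull $H$ of $\mathcal M$ is compact. By Arzelà–Ascoli, the convex 1-Lipschitz functions $g:H\to[0,2]$ form a compact convex set $\mathcal C\subset C(H)$. Define
$$\bar g(z)=\min_{u\in H}\big(g(u)+\|z-u\|\big).$$
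This function belongs to $\mathcal F$ and is the largest 1-Lipschitz extension of $g$. Given $h\in\mathcal F$, the choice $g=h|_H-\min_Hh$ satisfies $J(\bar g;f)\ge J(h;f)$ for every $f$. So it suffices to consider critics of the form $\bar g$.

The map $(g',g)\mapsto J(\bar g';\bar g)$ is concave in $g'$. It is jointly continuous, because $\|\bar g-\bar g'\|_\infty\le\|g-g'\|_\infty$ and strong convexity gives
$$\|\operatorname{prox}_f(z)-\operatorname{prox}_{f'}(z)\|^2\le2\|f-f'\|_\infty .$$
The best-response correspondence on $\mathcal C$ therefore has a closed graph and nonempty convex values. Any such correspondence on a compact convex subset of a Banach space has a fixed point [16]. If $g$ is a fixed point, $\bar g$ is an equilibrium. ∎

### The proof of Lemma 3.4

Put $\tau=\tau(\lambda)$ and $\tau'=\tau(\lambda')$. The two maximizing properties imply $\tau'\ge\tau$. With $s=\lambda'(\tau'-\tau)$, the inequality $(1+s)^2\le2e^s$ gives
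$$W(\tau')\ge e^sW(\tau)\ge\tfrac\lambda2(1+\lambda\tau)^2(1+s)^2\ge\lambda'(1+\lambda'\tau')^2 .$$

Admissible numbers are at most one because $W\le1$. For $\lambda=\log K/(2K)$, comparison with $k=K$ gives $W(\tau)\ge K^{-1/2}$. For large $K$ this exceeds $\lambda(1+\lambda K)^2$, so $\lambda$ is admissible. ∎

### The proof of Theorem 3.5

We first construct a penalty, and then obtain $\mathbb P_x$ as a stationary distribution of a Markov chain. Two constants $L\ge3$ and $t_0\ge4$ are used. The constant $L$ is fixed in Step 5 and depends only on $\eta$. Then $t_0$ is chosen depending on $L$, and $K_0$ depending on $t_0$. The constants $C$ below do not depend on $L$ or $t_0$.

**Step 1: parameters.** Take an admissible $\lambda_1\ge\Lambda(w)/2$ and put $\lambda=\lambda_1/t_0$. By Lemma 3.4, $\lambda$ is admissible, and $1/K\le\lambda\le1/t_0$ for large $K$. Set
$$\tau=\tau(\lambda),\qquad\theta=W(\tau),\qquad T=\max\{\tau,1/\lambda\}\le K .$$
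Let $m\ge0$ be the largest integer for which $t=T/(2^{m+2}-3)$ is at least $1/\lambda$. Then $1\le\lambda t\le5$ and $2^m\le K$.

Put $n=\sqrt{\theta t}$. Admissibility gives $\theta t\ge(1+\lambda\tau)^2\ge(\lambda T)^2\ge4^m$. Also $W(s)\le\theta e^{\lambda(s-\tau)}$ for all real $s$. Consequently
$$t_0\le t\le\frac{10t_0}{\Lambda(w)},\qquad 2^m\le n\le\sqrt t,\qquad W(T)\ge\theta, \tag{A.6}$$
$$W(T+t-st)\le\theta e^{6-s}\qquad(s\ge0). \tag{A.7}$$

Let $a>0$ be a scale factor and put $d=6at$. For $0\le i\le m$ define
$$d_i=2^id,\qquad N_i=2\big\lceil L(n4^{-i}+2^{(m-i)/2})\big\rceil,\qquad R_i=N_id_i,\qquad \gamma_i=\frac{3a}{\eta}\sum_{l\ge i}N_l .$$
Then $D:=\sum_id_i=3a(T+t)$. Each $N_i$ is even and at least $6$, and summing geometric series gives $\gamma_i\le CaN_i$. In particular $\gamma_0\le CaL\sqrt t$. We choose $t_0$ so large that
$$\gamma_0\le at/2=d/12. \tag{A.8}$$

Since $2^m\le n$, we have $\sum_iR_i^2+D^2\le CL^2n^2d^2$. We choose $a$ so that $d=c_0/(Ln)$, where the absolute constant $c_0>0$ makes this sum at most one.

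**Step 2: images and penalty.** Let $X=\mathbb R^{m+1}\times\mathbb R$ and $A(u,v)=u$. We describe points by $(u,z)$, where $z=v+D$ is called the height. Every trajectory then starts at height $z_0=D$.

Define the zigzag function $g_i(s)=\operatorname{dist}(s,d_i+2d_i\mathbb Z)$. It equals $d_i$ at even multiples of $d_i$ and zero at odd multiples. Also put
$$b_i(s)=(|s|-R_i+d_i)_+,\qquad G(u)=\sum_ig_i(u_i),\qquad B(u)=\sum_ib_i(u_i).$$
On $[-R_i,R_i]$ we have $b_i\le g_i$. The candidate images are
$$\mathcal S=\big\{(y,G(y)):\ y_i\in d_i\mathbb Z,\ |y_i|\le R_i\text{ for all }i\big\}.$$
In the coordinates $(u,v)$ they lie in the unit ball. For two of them,
$$|G(y)-G(y')|\le\sum_{i:\,y_i\ne y_i'}d_i\le2\|y-y'\| .$$
So every distribution on $\mathcal S$ satisfies Assumption 2.1.

Let $\Phi_i$ be the piecewise linear interpolant of $as^2/d_i$ at the points of $d_i\mathbb Z$. Its slope on $[jd_i,(j+1)d_i]$ is $a(2j+1)$. On $[(j-1)d_i,(j+1)d_i]$, the function $\Phi_i-ag_i$ has constant slope $2aj$ when $j$ is odd, and $\Phi_i+ag_i$ has constant slope $2aj$ when $j$ is even. Both functions are therefore convex, and so is
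$$\varphi(u,z)=\sum_i\Phi_i(u_i)+2az+a\,|z-G(u)| .$$

**Step 3: trajectories.** Fix an image in $\mathcal S$. Run (2.1) with the penalty $\varphi$ restricted to the convex set $\{z\ge B(u)\}$, which contains the initial point. Write $x_k=(u_k,z_k)$ and
$$\sigma_k=z_{k-1}-z_k,\qquad \xi_k=(1-\eta)u_{k-1}+\eta y-u_k .$$
The optimality conditions provide $s_k\in[-1,1]$ and $\beta_k\ge0$ such that
$$\sigma_k=(2+s_k)a-\beta_k,\qquad \xi_{k,i}\in\partial\big(\Phi_i-s_kag_i+\beta_kb_i\big)(u_{k,i}). \tag{A.9}$$
Here $s_k$ is the sign of $z_k-G(u_k)$ when this is nonzero, and $\beta_k=0$ unless $z_k=B(u_k)$.

The function in (A.9) is even and convex. By induction, $u_{k,i}$ lies between $0$ and $y_i$, and $r_{k,i}=|y_i-u_{k,i}|$ satisfies
$$r_{k,i}=(1-\eta)r_{k-1,i}+|\xi_{k,i}| . \tag{A.10}$$
On $(R_i-d_i,R_i)$ the same function has the positive slope $a(2N_i+1)-\sigma_k$. Hence, for $k\ge1$, we have $|u_{k,i}|<R_i$ and
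$$|\xi_{k,i}|\le a(2N_i+1)-\sigma_k,\quad\text{with equality if }b_i(u_{k,i})>0. \tag{A.11}$$

We show by induction that
$$0\le\sigma_k\le3a,\qquad \eta\,r_{k,i}\le a(2N_i+1). \tag{A.12}$$
Note that $r_{0,i}=0$, and that $\sigma_k\le3a$ follows from (A.9). Suppose $\sigma_k<0$. Then $\beta_k>0$, so $z_k=B(u_k)$. For each $i$ with $b_i(u_{k,i})>0$, (A.11) and the induction hypothesis give $|\xi_{k,i}|>\eta r_{k-1,i}$. By (A.10), this means $|u_{k,i}|<|u_{k-1,i}|$. Thus
$$z_k=B(u_k)\le B(u_{k-1})\le z_{k-1},$$
a contradiction. So $\sigma_k\ge0$, and (A.10)–(A.11) give the bound on $r_{k,i}$.

In particular, $\sum_{l\ge i}r_{k,l}\le\gamma_i$ and $D-3ak\le z_k\le D$. A step with $z_k>G(u_k)$ has $\sigma_k=3a$. Since the heights are nonincreasing, it follows that
$$\text{if }G(u_j)\le h\text{ for all }j,\quad\text{then}\quad z_k\le\max\{D-3ak,\ h\}. \tag{A.13}$$

By (A.12) we have $\beta_k\le3a$. The finite convex function
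$$f=\varphi+3a\,(B(u)-z)_+$$
therefore generates the same iterates. It equals $\varphi$ on these iterates and on $\mathcal S$. On the open box $\{|u_i|<R_i+d_i,\ -d<z<D+d\}$, its Lipschitz constant is at most $3a+3a\sum_iN_i\le\gamma_0\le1$. By localization we regard $f$ as a member of $\mathcal F$.

**Step 4: the distribution.** We split each height as $z_k=\sum_iz_{k,i}$, with $b_i(u_{k,i})\le z_{k,i}\le d_i$. Start from the values $g_i(u_{k,i})$.

- If $z_k\le G(u_k)$, lower them by any fixed rule within these bounds until their sum is $z_k$.
- If $z_k>G(u_k)$, raise them to $d_i$ in the order $i=0,1,\dots$, stopping when their sum is $z_k$.

This is possible because $B(u_k)\le z_k\le D$. For fixed $k$, the differences $\varepsilon_{k,i}=z_{k,i}-g_i(u_{k,i})$ are all nonnegative or all nonpositive.

The trapezoid $\{(s,z):|s|\le R_i,\ b_i(s)\le z\le d_i\}$ is tiled by the triangles spanned by three consecutive points $(jd_i,g_i(jd_i))$. By Step 2, the function $\Phi_i(s)+a|z-g_i(s)|$ is affine on each triangle.

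Choose a triangle containing $(u_{k,i},z_{k,i})$. Draw one of its vertices $(y_i',g_i(y_i'))$, with the barycentric coordinates as probabilities. Do this independently for all $i$, and put $x'=(y',G(y'))\in\mathcal S$. Conditionally on $x$ and $k$,
$$\mathbb E\,y_i'=u_{k,i},\qquad \mathbb E\,g_i(y_i')=z_{k,i},\qquad \mathbb E\,\Phi_i(y_i')=\Phi_i(u_{k,i})+a|\varepsilon_{k,i}| . \tag{A.14}$$
The $\varepsilon_{k,i}$ share a sign, so summation gives $\mathbb E[x'\mid x,k]=x_k$ and $\mathbb E[f(x')\mid x,k]=f(x_k)$.

Now draw $k$ with probabilities $w_k$, independently of $x$. Then $x\mapsto x'$ is a Markov transition on the finite set $\mathcal S$. Let $\mathbb P_x$ be a stationary distribution. For every $h\in\mathcal F$, Jensen's inequality gives
$$\mathbb E\,h(x_k)\le\mathbb E\,h(x')=\mathbb E\,h(x),$$
with equality for $h=f$. Thus $J(h;f)\le0=J(f;f)$, and $f$ is an equilibrium.

**Step 5: the distribution avoids the boundary.** In this step, expectations include the random layer $k$. Stationarity and (A.14) give
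$$\mathbb E\big[\Phi_i(y_i)-\Phi_i(u_{k,i})\big]=a\,\mathbb E|\varepsilon_{k,i}|,\qquad |\mathbb E\,\varepsilon_{k,i}|\le\gamma_i .$$
The integrand on the left is nonnegative.

If $|y_i|>R_i/2$, then $|y_i|\ge R_i/2+d_i$, and so $|u_{k,i}|>R_i/2$ by (A.8). Beyond $R_i/2$, both $\Phi_i$ and the function in (A.9) have slope at least $aN_i$. Hence $r_{k,i}\ge aN_i$, and the integrand is at least $a^2N_i^2$. We obtain
$$aN_i^2\;\mathbb P(|y_i|>R_i/2)\le\mathbb E|\varepsilon_{k,i}|\le2\,\mathbb E(\varepsilon_{k,i})_++\gamma_i . \tag{A.15}$$

Since $\sum_{l<i}d_l=d_i-d$, the order of raising in Step 4 gives
$$(\varepsilon_{k,i})_+\le\min\Big\{d_i,\ \Big(z_k-(d_i-d)-\sum_{l\ge i}g_l(u_{k,l})\Big)_+\Big\}.$$
Apply (A.13) with $h=d_i-d+\sum_{l\ge i}g_l(y_l)+\gamma_i$. It shows that $(\varepsilon_{k,i})_+\le2\gamma_i$ whenever $D-3ak\le d_i-d$.

The other layers satisfy $k<T+t-2(2^i-1)t$. By (A.7), their total weight is at most $e^8\theta\exp(-2^{i+1})$. Substituting in (A.15),
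$$\mathbb P(|y_i|>R_i/2)\le\frac{C\theta t\,2^i\exp(-2^{i+1})}{N_i^2}+\frac C{N_i}\le\frac{C\,2^{5i}\exp(-2^{i+1})}{L^2}+\frac{C\,2^{-(m-i)/2}}{L}.$$
The sum over $i$ is at most $C/L$. Fix $L$ so that it is at most $1/2$. Then the event
$$I=\{|y_i|\le R_i/2\text{ for all }i\}$$
has probability at least $1/2$.

**Step 6: the error.** Let
$$\mathcal B=\{G(y)\ge d\ \text{ and }\ |y_i|\le R_i-d_i\text{ for all }i\}.$$
Take $x\in I\setminus\mathcal B$ and $k\le T$. Then $G(y)=0$, so $G(u_k)\le d/12$, whereas $z_k\ge D-3aT=d/2$. The splitting gives $z_{k,0}\ge d/4$. Hence $g_0(y_0')=d$ with probability at least $1/4$. Moreover $|y_i'|\le R_i/2+2d_i\le R_i-d_i$ for all $i$.

Stationarity and $W(T)\ge\theta$ now yield $\mathbb P(\mathcal B)\ge\frac\theta4\,\mathbb P(I\setminus\mathcal B)$. One of $I\cap\mathcal B$ and $I\setminus\mathcal B$ has probability at least $1/4$. In either case $\mathbb P(\mathcal B)\ge\theta/16$.

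Finally, let $x\in\mathcal B$, so that $B(u_k)=0$ for all $k$. If $z_K=0$, the error is at least $d$. Otherwise every $\beta_k$ vanishes, and every step lowers the height by at least $a$. By (A.13), at most $(D-d)/(3a)=T-t$ steps end above $G(y)+\gamma_0$. Since $K\ge T$,
$$z_K\le G(y)+\gamma_0-a(t-1)\le G(y)-d/24 .$$
Together with $d=c_0/(Ln)$, $n^2=\theta t$ and (A.6), this gives
$$\mathbb E\|x_K-x\|^2\ge\frac\theta{16}\Big(\frac d{24}\Big)^2=\frac{c_0^2}{96^2L^2\,t}\ge c\,\Lambda(w).\qquad∎$$

### The proof of Theorem 3.6

Let $f$ be an equilibrium, and put
$$V=J(f;f),\qquad S=\sum_kw_k\mathbb E\|x_k-x\|^2,\qquad\rho^2=\sum_kw_k\mathbb E\|Ax_k-y\|^2 .$$
Testing with $h=0$ gives $V\ge0$. By the definition of $\Gamma_k$,
$$V+\tfrac\eta2\rho^2=\mathbb E\sum_kw_k\Gamma_k . \tag{A.16}$$

**Step 1: the weighted iterates are bounded.** Let $\bar f$ be the largest 1-Lipschitz extension of $f|_H$, as in the proof of Proposition 3.2. Then $\bar f\in\mathcal F$ and $\bar f\ge f$, with equality on $H$. Optimality forces $f(x_k)=\bar f(x_k)$ almost surely whenever $w_k>0$.

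Since $\operatorname{diam}H\le2$, this implies $f(x_k)\ge f(x)+\|x_k-x\|-4$. On the other hand, $f(x_k)\le F(x_0)=f(x_0)\le f(x)+1$. Thus
$$\|x_k-x\|\le5\quad\text{almost surely, if }w_k>0. \tag{A.17}$$
In particular $V\le5$.

**Step 2: the critic controls the error.** Test with the localization of $\phi/C$ to $B_7$. By (A.5), $S\le CV+2\kappa^2\rho$. Using $V\le5$ and (A.16), we get
$$S^2\le C\,\mathbb E\sum_kw_k\Gamma_k . \tag{A.18}$$

**Step 3: an estimate along each trajectory.** The number $\lambda=2\Lambda(w)\le2$ is not admissible. With $\tau=\tau(\lambda)$, we therefore have
$$W(s)\le\lambda(1+\lambda\tau)^2e^{\lambda(s-\tau)}\qquad(s\in\mathbb R). \tag{A.19}$$
Write $q_k=\|x_k-x\|_\eta$ and $Q=\sum_kw_kq_k^2$. We claim that
$$\sum_kw_k\Gamma_k\le C(\lambda^2+\lambda Q). \tag{A.20}$$

The sequence $\Gamma_k$ is nonincreasing, so it suffices to sum over the initial indices $k\le n$ on which it is positive. By (A.1),
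$$\sum_{j<k\le n}\Gamma_k\le\tfrac12q_j^2 . \tag{A.21}$$
Put $k_0=\lceil1/\lambda\rceil$. Lemma 3.4 gives $2k_0\le K$ for large $K$. Three ranges cover the indices $k\le n$.

*Range $k\le k_0$.* Monotonicity of $w$ and (A.19) give $w_k\le W(2k_0)/k_0\le C\lambda^2$. By (A.21) with $j=0$, this range contributes at most $C\lambda^2$.

*Range $k_0<k\le\tau$.* If $w_k>0$, then (A.1), (A.3) and (A.17) give $\Gamma_k\le6q_k/k$. If the range is nonempty, then $\lambda\tau\ge1$. Splitting it at $\tau/2$ and using (A.19),
$$\sum_{k_0<k\le\tau}\frac{w_k}{k^2}\le\lambda^2W(\tau/2)+\frac{4W(\tau)}{\tau^2}\le C\lambda^3 .$$
By Cauchy–Schwarz, the contribution is at most $C\lambda^{3/2}Q^{1/2}\le C(\lambda^2+\lambda Q)$.

*Range $k>\tau$.* Regularity and the maximizing property of $\tau$ give $W(k)\le e^\lambda W(k-1)$. Thus $w_k\le C\lambda W(k-1)$. By (A.21), the contribution is at most
$$C\lambda\sum_{j<n}w_j\sum_{j<k\le n}\Gamma_k\le C\lambda Q .$$

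This proves (A.20). Combined with (A.18), it gives $S^2\le C(\lambda^2+\lambda S)$, and so $S\le C\lambda$. Finally, (A.4) gives $\mathbb E\|x_K-x\|^2\le40S$. ∎

### The proof of Theorem 3.7

Let $\triangle$ be the triangle with vertices $(\pm1,0)$ and $P=(0,1)$, and let $Z=(\frac12,\frac14)$. Give $Z$ a mass $p\le1/4$, to be chosen below, and each vertex the mass $(1-p)/3$. Assumption 2.1 holds.

Let $f$ be any equilibrium. By (A.17), all iterates lie in $B_7$. No constant below depends on $p$ or $f$.

**Step 1: the penalty is almost flat.** By (A.1), the average $\bar\Gamma=K^{-1}\sum_k\Gamma_k$ is at most $1/(2K)$ for each image. Then (A.16) shows that $\rho^2\le C/K$, and that $\bar\Gamma\ge-2/K$ for each vertex. Summing (A.1) with $z=x_K$ gives $\bar\Gamma-\Gamma_K\le18/K$. Hence $\Gamma_k\ge-20/K$ along the trajectory of each vertex.

For a vertex $x$, choose $k\ge K/2$ with $\|Ax_k-y\|^2\le C/K$. Then $f(x_k)\ge f(x)-C/K$. By (A.3), the subgradient
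$$(I-\eta A^*A)\Delta_k-\eta A^*(Ax_k-y)\in\partial f(x_k)$$
has norm at most $CK^{-1/2}$. So $f\ge f(x)-CK^{-1/2}$ on $B_7$. The maximum of $f$ on $\triangle$ is attained at a vertex, and therefore
$$\max_\triangle f-\inf_{B_7}f\le CK^{-1/2}. \tag{A.22}$$

**Step 2: the trajectory of $P$ crosses slowly.** This trajectory $(u_k,v_k)$ starts at $(0,0)\in\triangle$. From (A.2), (A.22) and $F(x_k)\le f(x_0)$ we get
$$u_k^2\le CK^{-1/2},\qquad\|x_j-x_k\|^2\le C|j-k|K^{-1/2}.$$
The first row of Corollary 4.1, whose proof does not use the present theorem, gives $\|x_K-P\|\le CK^{-1/4}$.

For large $K$, some iterate is therefore within $1/16$ of $(0,\frac12)$. At least $c\sqrt K$ of the preceding iterates are within $1/8$ of that point, and so at distance at least $1/5$ from $\partial\triangle$.

**Step 3: the penalty is affine on $\triangle$.** Let $\ell$ be the affine function that agrees with $f$ at the vertices. By (A.22), it is 1-Lipschitz for large $K$. The function $\psi=\ell-f$ is concave, and nonnegative on $\triangle$. Let $\Psi=\psi(q^*)$ be its maximum there.

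If $q\in\triangle$ is at distance at least $1/5$ from $\partial\triangle$, then $q+(q-q^*)/10\in\triangle$. Concavity gives $\psi(q)\ge\Psi/11$.

Now test the equilibrium with $\max\{f,\ell\}=f+\psi_+\in\mathcal F$. By Step 2, there is a constant $c_1>0$ such that
$$c_1K^{-1/2}\Psi\le\frac1K\sum_k\mathbb E\,\psi_+(x_k)\le\mathbb E\,\psi_+(x)\le p\,\Psi .$$
Choose $p=\frac12c_1K^{-1/2}$. Then $\Psi=0$, so $f=\ell$ on $\triangle$.

**Step 4: the image $Z$ is missed.** Every step that ends in the interior of $\triangle$ changes $v$ by exactly $b=-\partial_v\ell$. By Step 2, the trajectory of $P$ passes from $v\le1/8$ to $v\ge7/8$ by such steps. Hence $Kb\ge3/4$.

Suppose the trajectory of $Z$ satisfied $\|x_K-Z\|<1/8$. Then $x_K$ would be an interior point of $\triangle$, and (A.3) would give
$$Kb\le K\|\Delta_K\|_\eta\le\|x_0-x_K\|<\tfrac38,$$
a contradiction. Thus $\mathbb E\|x_K-x\|^2\ge p/64$. ∎

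### The proof of Proposition 3.8

Let $\beta>0$, and build $\phi$ from the set $\mathcal M/(1+\beta)$. Take $f=\eta\beta\phi/(2\kappa^2)$, and put $\tilde x=x/(1+\beta)$. Since $(1+\beta)A\tilde x=y$, inequality (A.5) gives
$$F(z)-F(\tilde x)\ge\frac{\eta\beta}{2\kappa^2}\|z-\tilde x\|^2 .$$
By (A.1),
$$(1+\eta\beta/\kappa^2)\,\|x_k-\tilde x\|_\eta^2\le\|x_{k-1}-\tilde x\|_\eta^2 .$$
Hence the iterates stay in $B_7$.

Choose $\beta=4\kappa^2\log K/(\eta K)$. For large $K$, the function $f$ is 1-Lipschitz on $B_7$ and can be localized. We obtain $\|x_K-x\|\le C/K+\beta$. ∎

### The proof of Corollary 4.1

All the listed weights are regular, so it suffices to find the order of $\Lambda(w)$. Write
$$\mathcal R(\lambda)=\frac{W(\tau)}{\lambda(1+\lambda\tau)^2},\qquad\tau=\tau(\lambda).$$
If $\mathcal R(\lambda)\ge1$, then $\Lambda(w)\ge\lambda$. If $\mathcal R(\lambda)<1$, then $\Lambda(w)\le2\lambda$ by Lemma 3.4. Fix $b>0$ and let $K\to\infty$.

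- For $W(k)=(k/K)^p$, take $\lambda=bK^{-p/(p+1)}$. Then $\tau=p/\lambda+O(1)$ and $\mathcal R\to p^p(1+p)^{-2}b^{-p-1}$. Equal weights are the case $p=1$.
- For the last layer, take $\lambda=bK^{-2/3}$. Then $\tau=K$ and $\mathcal R\to b^{-3}$.
- For the last half, take $\lambda=bK^{-3/4}$. Then $\tau=K/2+1/\lambda+O(1)$ and $\mathcal R\to8b^{-4}$.

Choosing $b$ small and then large gives the first four rows.

For geometric weights, $W(k)=(K^{k/K}-1)/(K-1)$. With $\lambda=2\log K/K$ we have $K^{\tau/K}\to2$, so $W(\tau)\sim1/K$ and $\mathcal R\to0$. Hence $\Lambda(w)\le4\log K/K$ for large $K$. Lemma 3.4 and Theorem 3.5 give the matching lower bound, both for these weights and for all others. ∎
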